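# The Optimal Rate of Sample-Adaptive Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling in zeroth-order (ZO) optimization has been justified by comparing variances along one common trajectory. Such a comparison does not say which sampler converges faster, because each sampler generates its own trajectory. We determine the best mean-square convergence rate of any adaptive sampler on interpolating quadratics, including its leading constant. The result holds whenever an effective dimension is large compared with the squared logarithm of a condition number. It covers samplers that know every gradient and plan ahead. The optimal rate is attained asymptotically by the greedy gradient-norm oracle and, for an explicit range of hyperparameters, by the SAZO algorithm of Wan et al. (2026). For least squares, it is asymptotically $\pi/2$ times the rate of the best fixed distribution, and no quadratic in this regime gives a larger gain. Without the dimension condition, the gain is at most of squared logarithmic order.

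## 1 Introduction

ZO methods such as MeZO fine-tune language models from forward passes alone, at the price of very noisy updates (Malladi et al., 2023). Wan et al. (2026) reduce this noise with Sample-Adaptive Zeroth-Order Optimization (SAZO), which tracks per-example gradient norms and samples in proportion to them. Their analysis orders three second moments, $\mathcal U_T\ge\mathcal H_T\ge\mathcal D_T$. These belong to uniform sampling, the best fixed allocation, and the oracle that minimizes variance at every step.

As they point out, all three are evaluated on the same iterates, so the ordering does not compare separate runs. A sampler changes the iterates, and with them the heterogeneity it can exploit later. Two questions remain:

> **A.** *On its own trajectory, is the minimum-variance oracle the fastest sampler, or can a sampler gain by planning ahead?*
>
> **B.** *How much faster than the best fixed distribution can a sampler be, and does SAZO achieve this gain?*

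Two difficulties arise. **First, the second moments do not form a closed system.** Under a fixed distribution, the covariance of the iterates follows a linear recursion. Under the oracle, the noise level is a non-Euclidean norm of the iterate. We compare the trajectory with a process whose noise level is deterministic, and restart the comparison on the rare occasions when it fails.

**Second, an arbitrary sampler need not concentrate.** Its importance weights can be unbounded and depend on the whole past. We therefore condition on part of the randomness in the directions. The weights average out, and the conditional mean follows a nearly Gaussian recursion that the sampler cannot improve.

The paper makes three contributions:

- We find the optimal rate and the critical step size over all adaptive samplers, and show that the greedy oracle attains both (Theorem 1).
- We identify an asymptotically best fixed distribution. In high effective dimension, adaptivity improves on it by at most $\pi/2+o(1)$, with equality for least squares (Corollary 1).
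- We prove that SAZO attains the optimal rate from its sparse, noisy feedback, at step sizes outside the range of its existing analysis (Theorem 2).

## 2 Related work

**Adaptive sampling.** Gradient-norm sampling and fixed smoothness-based distributions are classical for SGD (Zhao and Zhang, 2015; Needell et al., 2016). Borsos et al. (2018), El Hanchi and Stephens (2020), and Wan et al. (2026) bound variance regret along the learner's trajectory. Gower et al. (2019) analyze adaptive rules for sketch-and-project methods, whose updates carry no importance weights. They note that optimal adaptive probabilities are hard to find because each choice affects later iterates. We know of no earlier sharp rate over all adaptive samplers for importance-weighted ZO updates.

**Dynamics on quadratics.** Song et al. (2026) derive exact mean-square stability thresholds for full-batch ZO methods, as Mulayoff and Michaeli (2024) do for SGD. The preprint arXiv:2612.24408 gives worst-case bounds, tight up to constants, for minibatch ZO-SGD under interpolation. Our treatment of fixed samplers is a second-moment argument of this familiar kind. Self-consistent descriptions of high-dimensional SGD appear in Paquette et al. (2021) and, for adaptive step sizes, in Collins-Woodfin et al. (2024). Comparing noise levels through convex functions is the idea of Hajek (1985), and completing a Gaussian with independent noise is a standard device. The new step is to apply these comparisons to arbitrary importance weights, using the isotropy of ZO noise.

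## 3 Sample-adaptive optimization on its own trajectory

Let $F=N^{-1}\sum_if_i$, where $f_i(x)=\frac12x^\top A_ix$ and each $A_i\succeq0$ is nonzero. After translation, this covers convex quadratics with a common minimizer. Least squares is the case where every $A_i$ has rank one.

Put $H=N^{-1}\sum_iA_i$. Components in $\ker H$ affect no loss, so we project them out and assume $H\succ0$ on $\mathbb R^d$. Let $\lambda$ be its smallest eigenvalue, and write
$$
a_i(x)=\|A_ix\|,\qquad \bar a(x)=\frac1N\sum_ia_i(x),\qquad \|x\|_Q^2=x^\top Qx .
$$

### 3.1 Samplers and rates

Central differences are exact on quadratics. Starting from a fixed $x_0\ne0$, the update draws $I_t\sim p_t$ and an independent $z_t\sim\mathcal N(0,I)$, and sets
$$
s_t=z_t^\top A_{I_t}x_t,\qquad \widehat g_t=\frac{s_t}{Np_{I_t,t}}z_t,\qquad x_{t+1}=x_t-\eta\widehat g_t. \tag{1}
$$
A *sampler* is any rule, possibly randomized, that chooses $p_t$ from the matrices $A_i$ and the entire past. We require only that $p_{i,t}>0$ whenever $a_i(x_t)>0$.

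The *oracle* uses $p_{i,t}\propto a_i(x_t)$. A *fixed* sampler uses one positive distribution throughout. SAZO starts from positive scores $m_{i,0}$, changes only the sampled score, and uses
$$
p_{i,t}=(1-\varepsilon)\frac{m_{i,t}}{\sum_jm_{j,t}}+\frac\varepsilon N,\qquad
m_{I_t,t+1}=(1-\beta)m_{I_t,t}+\beta\sqrt{\frac\pi2}\,|s_t|. \tag{2}
$$

The *rate* of a sampler at step size $\eta$ is
$$
r=\liminf_{T\to\infty}-\frac1T\log\mathbb EF(x_T).
$$
Let $r_{\rm ad}$ be the supremum of $r$ over all samplers and all constant step sizes. Let $\eta_{\rm ad}$ be the supremum of the step sizes at which some sampler has $r>0$. The subscripts ${\rm or}$, ${\rm fix}$ and ${\rm unif}$ restrict these suprema to the oracle, fixed samplers and uniform sampling.

### 3.2 Three Gaussian second moments

For $\theta<\lambda$, let $G_\theta\sim\mathcal N(0,(H-\theta I)^{-1})$ and $\rho_i(\theta)^2=\mathbb E\,a_i(G_\theta)^2=\operatorname{tr}\big(A_i^2(H-\theta I)^{-1}\big)$. Define
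$$
\mathcal U(\theta)=\frac1N\sum_i\rho_i(\theta)^2,\qquad
\mathcal H(\theta)=\Big(\frac1N\sum_i\rho_i(\theta)\Big)^2,\qquad
\mathcal D(\theta)=\big(\mathbb E\,\bar a(G_\theta)\big)^2 .
$$
These satisfy
$$
\mathcal U\ge\mathcal H\ge\mathcal D\ge\tfrac2\pi\mathcal H. \tag{3}
$$
The first two inequalities are Cauchy–Schwarz. For the last, write $a_i(G_\theta)$ as the Euclidean norm of $(c_j|Z_j|)_j$, with standard normal $Z_j$, and apply Jensen's inequality. The last inequality is an equality for least squares. For $\Psi\in\{\mathcal U,\mathcal H,\mathcal D\}$, put
$$
r[\Psi]=\sup_{0<\theta<\lambda}\frac{4\theta}{\Psi(\theta)} .
$$

An informal calculation explains this formula. If isotropic noise has amplitude $b_t\propto(1-\eta\theta)^t$, then $x_t/b_t$ settles near the law of $\sqrt{\eta/2}\,G_\theta$. This iterate reproduces the assumed amplitude when $\eta\Psi(\theta)=2$, and the loss then decays at rate $2\eta\theta$. Appendix A gives the proofs.

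### 3.3 Convergence analysis

Define
$$
L=\max_{x\ne0}\frac{\bar a(x)^2}{\|x\|_H^2},\qquad S=\mathcal H(0),\qquad k=\frac SL,\qquad K=\frac S\lambda,\qquad \ell=\log(eK).
$$
Here $L\le N^{-1}\sum_i\|A_i\|$ is a smoothness constant, $k$ is an effective dimension, and $K$ is a ZO condition number.

**Assumption 1.** For a sufficiently large universal constant $C_0$, the accuracy parameter $\delta$ satisfies $0<\delta\le1/C_0$ and $k\ge C_0\ell^2/\delta^3$.

**Theorem 1 (Optimal rates).** *Under Assumption 1, the rates and critical step sizes are those in Table 1, with universal constants in $O(\cdot)$. The fixed-sampler values are attained by $p_i\propto\rho_i(\theta)$ for suitable $\theta$.*

**Table 1.** Each sampler is evaluated on its own trajectory.

| Sampling allocation | Best rate | Critical step size |
|---|---|---|
| Uniform (MeZO) | at most $r[\mathcal U]$ | at most $2/\mathcal U(0)$ |
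| Best fixed | $(1+O(\delta))\,r[\mathcal H]$ | $(2+O(\delta))/\mathcal H(0)$ |
| Oracle | $(1+O(\delta))\,r[\mathcal D]$ | $(2+O(\delta))/\mathcal D(0)$ |
| Best adaptive | $(1+O(\delta))\,r[\mathcal D]$ | $(2+O(\delta))/\mathcal D(0)$ |

The last two rows answer Question A: planning ahead gains nothing to leading order.

**Corollary 1 (Value of tracking).** *Under Assumption 1,*
$$
\frac{r_{\rm ad}}{r_{\rm fix}}\le\frac\pi2+O(\delta),\qquad \frac{\eta_{\rm ad}}{\eta_{\rm fix}}\le\frac\pi2+O(\delta).
$$
*For least squares, both ratios equal $\pi/2+O(\delta)$. Without Assumption 1, $r_{\rm ad}\le C\ell^2\,r_{\rm fix}$ for a universal $C$.*

**Theorem 2 (Optimality of SAZO).** *Let Assumption 1 hold. Put $\alpha=\max_i\|A_i\|_F$, $\rho=\max_i\rho_i(0)$ and $\Gamma=C_0\ell^3/\delta^3$. Suppose that*
$$
\varepsilon=\delta,\qquad \frac{\Gamma N\alpha^2}{S^2}\le\beta\le\frac{S}{\Gamma\rho^2}. \tag{4}
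$$
*Then there is a constant step size at which SAZO, from any positive initial scores, has $r\ge(1-O(\delta))\,r_{\rm ad}$.*

The lower bound on $\beta$ lets the scores follow the moving norms. The upper bound averages out the directional noise.

## 4 Overparameterized least squares

Let $A_i=\phi_i\phi_i^\top$ with linearly independent $\phi_i$, as for a linearized network with a nonsingular kernel matrix. Then $\phi_i^\top H^{-1}\phi_i=N$, and hence
$$
\rho_i(0)=\sqrt N\|\phi_i\|,\qquad L=\frac1N\sum_i\|\phi_i\|^2,\qquad k=\frac{(\sum_i\|\phi_i\|)^2}{\sum_i\|\phi_i\|^2},\qquad K\le N^2\operatorname{cond}(H).
$$

**The critical step sizes depend only on the feature norms.** When $k/\ell^2\to\infty$, Theorem 1 gives
$$
\eta_{\rm unif}\le\frac2{\sum_i\|\phi_i\|^2},\qquad
\eta_{\rm fix}\sim\frac{2N}{(\sum_i\|\phi_i\|)^2},\qquad
\eta_{\rm ad}\sim\frac{\pi N}{(\sum_i\|\phi_i\|)^2}.
$$

**SAZO is asymptotically optimal.** Suppose the feature norms are within a constant factor of each other and $\log\operatorname{cond}(H)=o(N^{1/6})$. Then (4) holds with $\beta=N^{-1/2}$ and $\varepsilon=\delta$ a large constant multiple of $\ell N^{-1/6}$. SAZO therefore converges $\pi/2+o(1)$ times as fast as the best fixed sampler, and at least that much faster than tuned MeZO.

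For unit features, the condition $\kappa<1$ in Theorem 1 of Wan et al. (2026) forces $\eta<N^{-3/2}$. The optimal rate needs $\eta$ of order $1/N$.

## 5 Conclusion

On interpolating quadratics of high effective dimension, greedy variance minimization is asymptotically optimal among all samplers, and SAZO matches it under (4). A fixed distribution captures all of the available gain except a factor of at most $\pi/2$.

The results concern mean-square rates, constant step sizes and one example per step. They do not cover cross-entropy losses, so they do not contradict the larger speedups measured in fine-tuning. We leave open whether the factor $\ell^2$ in Corollary 1 can be replaced by a constant.

## AI use statement

An AI system derived the results and wrote this paper. No experiments were run.

## Appendix A. Proofs of the main results

The letter $C$ denotes universal constants that do not depend on $C_0$, which is chosen last. The history $\mathcal F_t$ includes all auxiliary variables from steps before $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We use three published tools.

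- **Gaussian concentration.** If $f$ is $c$-Lipschitz and $w$ is standard Gaussian, then $\|f(w)-\mathbb Ef(w)\|_{L^n}\le Cc\sqrt n$ for $n\ge2$.
- **Anderson's inequality** (Anderson, 1955). For a centered Gaussian $X$, a norm $\bar a$ and a fixed $y$, $\mathbb P(\bar a(y-X)<c)\le\mathbb P(\bar a(X)<c)$.
- **Vector Bernstein inequality** (Pinelis, 1994, Theorems 3.1 and 3.3). Let $\Delta_s$ be Euclidean martingale differences. Suppose $\|\Delta_s\|$ has conditional $L^j$ norm at most $j\kappa_s$ for all integers $j\ge2$, with deterministic $\kappa_s$. Then, for $u\ge1$,
$$
\mathbb P\Big(\Big\|\sum_s\Delta_s\Big\|>C\Big(u\sum_s\kappa_s^2\Big)^{1/2}+Cu\max_s\kappa_s\Big)\le2e^{-u}.
$$

### A.1 Elementary bounds and Gaussian identities

The function $\bar a$ is a norm, and
$$
\|Hx\|\le\bar a(x)\le\sqrt L\|x\|_H,\qquad a_i(x)\le\rho_i(\theta)\|x\|_{H-\theta I}.
$$
The triangle inequality for the Frobenius norm gives $\operatorname{tr}H\le S$. Also $\frac2\pi S\le\mathcal D(0)\le Ld$. Hence
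$$
\lambda\le\|H\|\le L\le S,\qquad k\le K,\qquad 2k/\pi\le d\le K. \tag{5}
$$

Gaussian expectations of convex functions increase with the covariance. Each $\Psi\in\{\mathcal U,\mathcal H,\mathcal D\}$ is therefore nondecreasing, and for $0\le\theta<\lambda$,
$$
\Psi(\theta)\le\frac{\Psi(0)}{1-\theta/\lambda},\qquad \Psi(-\theta)\ge\frac{\Psi(0)}{1+\theta/\lambda}. \tag{6}
$$
Taking $\theta=\lambda/2$ gives $r[\mathcal D]\ge r[\mathcal H]\ge1/K$. By monotonicity, restricting the supremum in $r[\Psi]$ to $\theta\le(1-\delta)\lambda$ costs at most a factor $1-\delta$.

When $\eta\|H\|\le1$ and $\theta<\lambda$, write
$$
q=1-\eta\theta,\qquad h=\eta/q,\qquad J=H-\theta I,\qquad M=\frac{I-\eta H}q=I-hJ,\qquad B_j=hM^j .
$$
Then $0\preceq M\prec I$. The matrices $\Sigma=\sum_{j\ge0}B_j^2$ and $\Sigma_t=\sum_{j<t}B_j^2$ satisfy
$$
\Sigma=hJ^{-1}(2I-hJ)^{-1},\qquad \tfrac h2J^{-1}\preceq\Sigma\preceq hJ^{-1},\qquad \Sigma_t=(I-M^{2t})\Sigma. \tag{7}
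$$

Put $R_t=a_{I_t}(x_t)/(Np_{I_t,t})$. Let $u_t$ be the unit vector along $A_{I_t}x_t$, chosen arbitrarily if this gradient vanishes. Every sampler satisfies
$$
\mathbb E_tR_t=\bar a(x_t),\qquad \mathbb E_t[R_tu_t]=Hx_t. \tag{8}
$$
In particular, $\mathbb E\|x_t\|<\infty$ for all $t$.

Let $Z_t=\langle z_t,u_t\rangle$ and $w_t=z_t+(Z_t'-Z_t)u_t$, where $Z'_t$ is a fresh standard normal. Given $(\mathcal F_t,I_t)$, the pair $(Z_t,w_t)$ is standard Gaussian in $\mathbb R^{1+d}$, and
$$
\widehat g_t=R_tZ_tz_t=R_tZ_t^2u_t+R_tZ_t(I-u_tu_t^\top)w_t. \tag{9}
$$
With $v_t=\mathbb E_tR_t^2\ge\bar a(x_t)^2$, this gives $\mathbb E_t[\widehat g_t\widehat g_t^\top]=v_tI+2\mathbb E_t[R_t^2u_tu_t^\top]$. By (8),
$$
v_tI\preceq\operatorname{Cov}_t(\widehat g_t)\preceq v_tI+2\mathbb E_t[R_t^2u_tu_t^\top]. \tag{10}
$$

### A.2 Quadratic tests and fixed samplers

**Lemma 1 (Quadratic tests).** *The following hold without Assumption 1.*

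*(a) Let $\eta\|H\|\le1$, $\theta<\lambda$, $Q\succeq0$ and $P=\sum_jB_jQB_j$. If always $v_t\ge\|x_t\|_Q^2$, and $\operatorname{tr}P\ge1$, then $r\le-2\log q$. If $Q\succ0$, always $v_t=\|x_t\|_Q^2$, and $\operatorname{tr}P+2\|P\|\le1$, then $r\ge-2\log q$.*

*(b) Every sampler has $r\le2\eta\lambda$. If $r>0$, then $\eta\|H\|<1$, $\eta\operatorname{tr}H<2$ and $\eta L<2$.*

*Proof.* Since $MPM=P-h^2Q$,
$$
q^{-2}\mathbb E_t\|x_{t+1}\|_P^2=\|x_t\|_P^2+h^2\big(\operatorname{tr}(P\operatorname{Cov}_t\widehat g_t)-\|x_t\|_Q^2\big).
$$
Part (a) follows from (10), which also shows that $\mathbb E\|x_1\|_P^2>0$.

For a unit eigenvector $e_*$ of $H$ with eigenvalue $\mu$, (10) gives
$$
\mathbb E_t\langle e_*,x_{t+1}\rangle^2\ge(1-\eta\mu)^2\langle e_*,x_t\rangle^2+\eta^2\bar a(x_t)^2. \tag{11}
$$
The right side is positive at $t=0$, and is at least $(1-2\eta\mu+2\eta^2\mu^2)\langle e_*,x_t\rangle^2$. This factor is at least $e^{-2\eta\mu}$, and is at least $1$ when $\eta\mu\ge1$. This proves the first two claims of (b).

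For the other two, apply (a) with $\theta=0$ and $\operatorname{tr}P\ge\frac\eta2\operatorname{tr}(QH^{-1})$. Take first $Q=H^2$. Then take $Q=gg^\top$, where $g$ is a supporting functional of $\bar a$ at a maximizer defining $L$. This $g$ satisfies $|\langle g,x\rangle|\le\bar a(x)$ and $g^\top H^{-1}g\ge L$. ∎

A fixed sampler has $v_t=\|x_t\|^2_{Q_p}$ with $Q_p=N^{-2}\sum_iA_i^2/p_i$. Put
$$
\Psi_p(\theta)=\operatorname{tr}(Q_pJ^{-1})=N^{-2}\sum_i\rho_i(\theta)^2/p_i.
$$
This equals $\mathcal U(\theta)$ for uniform $p$. Its minimum is $\mathcal H(\theta)$, attained at $p_i\propto\rho_i(\theta)$.

**Upper bounds.** Suppose $0\le r'<r$, and define $\theta$ by $-2\log q=r'$. Lemma 1(b) gives $\theta<\lambda$, and Lemma 1(a) then gives $h\Psi_p(\theta)<2$. Hence
$$
r'=2\log(1+h\theta)\le4\theta/\Psi_p(\theta).
$$
The case $r'=0$ gives $\eta<2/\Psi_p(0)$. This proves the upper bounds in the first two rows of Table 1.

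**Lower bounds.** Under Assumption 1, take $0<\theta\le(1-\delta)\lambda$, $p_i\propto\rho_i(\theta)$ and $\eta=2(1-5\delta)/\mathcal H(\theta)$. Then $\eta\|H\|\le2/k$, so (7) gives $\operatorname{tr}P\le(1+\delta)\eta\mathcal H(\theta)/2$. Since $J\succeq\delta H$,
$$
\|x\|_{Q_p}^2\le\sqrt{\mathcal H(\theta)}\,\bar a(x)\|x\|_J\le\sqrt{\mathcal H(\theta)L/\delta}\,\|x\|_J^2.
$$
Thus $\|P\|\le h\sqrt{\mathcal H(\theta)L/\delta}\le\delta\eta\mathcal H(\theta)$, and Lemma 1(a) gives $r\ge2\eta\theta$. Optimizing over $\theta$, and separately letting $\theta\downarrow0$, completes the second row.

Without Assumption 1, take $\theta=\lambda/2$, the corresponding $p$, and $\eta$ such that $h=1/(6S)$. Then $\operatorname{tr}P\le1/3$, so $r_{\rm fix}\ge\lambda/(12S)$. Lemma 1(b) gives $r_{\rm ad}\le4\lambda/L$. Therefore
$$
r_{\rm ad}\le48k\,r_{\rm fix}. \tag{12}
$$

### A.3 Concentration of the accumulated noise

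Assumption 1 holds from here through Section A.6. Put
$$
n=20\ell,\qquad \omega=\sqrt{\eta\mathcal D(\theta)/2}.
$$
Call $(\eta,\theta)$ *admissible* if
$$
-\lambda<\theta\le(1-\delta)\lambda,\qquad \eta\|H\|\le1,\qquad \eta\operatorname{tr}H\le4,\qquad \omega\ge\tfrac12 .
$$
For such a pair, $J\succeq\delta H$ and $S/\pi\le\mathcal D(\theta)\le S/\delta$. Together with (5), this gives $h/\eta=1+O(1/k)$ and
$$
\frac\delta{2K}\le\eta\lambda\le\frac{2\pi}k,\qquad \omega\le K,\qquad n\sqrt{\eta L/\delta}\le CC_0^{-1/2}\delta\omega. \tag{13}
$$

**Lemma 2 (Accumulated noise).** *Let $(\eta,\theta)$ be admissible, $w$ be standard Gaussian, and $\omega_t=\mathbb E\,\bar a(\Sigma_t^{1/2}w)$.*

*(a) Always $\omega_t\le2\omega$. If $\omega\le2$, then $\omega_t\le(1+\delta)\omega$. If $t\ge t_0:=\lceil\ell/(\eta\lambda\delta)\rceil$, then $\omega_t\ge(1-\delta)\omega$.*

*(b) For independent standard Gaussian pairs $(Z_s,w_s)$, let $X_t=\sum_{s<t}B_{t-1-s}Z_sw_s$. Then $\|\bar a(X_t)-\omega_t\|_{L^n}\le\delta\omega/e$. The same holds with $\Sigma_t^{1/2}w$ in place of $X_t$.*

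*(c) Let $\zeta_s$ be martingale differences whose norms have conditional $L^j$ norm at most $10j$ for all $j\ge2$. Then $\Xi_t=\sum_{s<t}B_{t-1-s}\zeta_s$ satisfies $\mathbb P(\bar a(\Xi_t)>\delta\omega)\le2e^{-n}$.*

*Proof.* Part (a) follows from (7). When $\omega\le2$, we have $\|hJ\|\le C/k$. When $t\ge t_0$, we have $\|M^{2t}\|\le1/K$.

For (b), condition on $Z$. Then $X_t$ has the law of $\Sigma_Z^{1/2}w$, where $\Sigma_Z=\sum_{s<t}Z_s^2B_{t-1-s}^2$. In an eigenbasis of $H$, this matrix is diagonal. Each entry of $\Sigma_Z^{1/2}$ is an $h$-Lipschitz function of $Z$ whose root mean square is the corresponding entry of $\Sigma_t^{1/2}$. The two entries thus differ by at most $Ch\sqrt n$ in $L^n$. Minkowski's inequality in $L^{n/2}$ gives
$$
\big\|\bar a\big((\Sigma_Z^{1/2}-\Sigma_t^{1/2})w\big)\big\|_{L^n}\le Cnh\sqrt{L\operatorname{tr}H}\le Cn\sqrt{\eta L}.
$$
The map $w\mapsto\bar a(\Sigma_t^{1/2}w)$ is $\sqrt{hL/\delta}$-Lipschitz. Gaussian concentration and (13) finish (b).

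For (c), the spectrum of $hJ$ lies in $[h\delta\lambda,1]$, and $x(1-x)^j\le1/(j+1)$ on $[0,1]$. Hence
$$
\|H^{1/2}B_j\|^2\le\frac h\delta\cdot\frac{(1-h\delta\lambda)^j}{j+1}.
$$
By (13), these terms sum to at most $Ch\ell/\delta$. Bernstein's inequality gives $\|\Xi_t\|_H\le Cn\sqrt{\eta/\delta}$ with probability at least $1-2e^{-n}$. Apply (13) again. ∎

### A.4 A speed limit for every sampler

**Proposition 1.** *If $(\eta,\theta)$ is admissible and $\omega\ge1+4\delta$, then every sampler has $r\le-2\log q+K^{-2}$.*

*Proof.* Let $e_*$ be a unit eigenvector for $\lambda$, and put $T=\lceil K^4\rceil$. We show that, for every sampler and starting point,
$$
\mathbb E\langle e_*,x_{T+1}\rangle^2\ge e^{-C\ell/\delta}q^{2T}\langle e_*,x_0\rangle^2. \tag{14}
$$
Given its past, the continuation of a sampler is again a sampler. We can therefore iterate (14) from time $1$, where $\mathbb E\langle e_*,x_1\rangle^2>0$ by (11). Since $\ell/\delta\le K$, this proves the proposition.

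By scaling, assume $|\langle e_*,x_0\rangle|=1$. Put $b_t=\lambda e^{-40\ell/\delta}q^t$.

**Averaging out the sampler.** If $\omega\le2$, set $\widehat Z_t=Z_t$ and $\chi=1$. Otherwise set $\chi=\sqrt{2/\pi}$ and $\widehat Z_t=\chi\operatorname{sign}Z_t$. In both cases $\mathbb E[Z_t\mid\widehat Z_t]=\widehat Z_t$. Let $\gamma_t=\mathbb E[Z_t^2\mid\widehat Z_t]$, which is $Z_t^2$ in the first case and $1$ in the second.

With fresh standard Gaussian vectors $w'_t$, define recursively $\mathcal G_t=\sigma((\widehat Z_s,\widehat w_s)_{s<t})$ and
$$
y_t=\mathbb E[x_t\mid\mathcal G_t],\qquad \sigma_t=\mathbb E[\bar a(x_t)\mid\mathcal G_t],
$$
$$
c_t=\min\{1,b_t/\sigma_t\},\qquad \widehat w_t=c_tw_t+\sqrt{1-c_t^2}\,w_t'.
$$
The pair $(Z_t,\widehat w_t)$ is standard Gaussian and independent of $(\mathcal F_t,I_t)$. Given all of these, $w_t$ has mean $c_t\widehat w_t$.

Jensen's inequality gives $\sigma_t\ge\bar a(y_t)$. On the event $\bar a(y_t)\ge b_t$, we thus have $c_t\sigma_t=b_t$, and (8)–(9) yield
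$$
y_{t+1}=(I-\eta\gamma_tH)y_t-\eta b_t\widehat Z_t(I-U_t)\widehat w_t,\qquad
U_t=\frac{\mathbb E[R_tu_tu_t^\top\mid\mathcal G_t]}{\sigma_t}.
$$
The sampler enters only through $U_t$, which is positive semidefinite with trace one.

**Splitting the conditional mean.** Let $y_t^0=\prod_{s<t}(I-\eta\gamma_sH)x_0$ and $y_t^1=(y_t^0-y_t)/b_t$. Let $\tau$ be the first time that $\bar a(y_t)<b_t$ or, in the case $\omega\le2$ only, that $\bar a(y_t^1)>3$. For $t<\tau$,
$$
y^1_{t+1}=My^1_t+h(\widehat Z_t\widehat w_t+\zeta_t),\qquad \zeta_t=(1-\gamma_t)Hy_t^1-\widehat Z_tU_t\widehat w_t .
$$
Set $\zeta_t=0$ for $t\ge\tau$. These are $\mathcal G_t$-martingale differences. They satisfy Lemma 2(c), because $\|U_t\|_F\le1$ and either $\gamma_t=1$ or $\|Hy_t^1\|\le3$. Thus $y_t^1=X_t+\Xi_t$ for $t\le\tau$, where now $X_t=\sum_{s<t}B_{t-1-s}\widehat Z_s\widehat w_s$.

If $\omega>2$, then $X_t$ has the law of $\chi\Sigma_t^{1/2}w$. In either case, Lemma 2 shows that, outside an event of probability $4e^{-n}$,
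$$
\bar a(\Xi_t)\le\delta\omega,\qquad \bar a(X_t)\le\omega_t+\delta\omega,\qquad \bar a(y_t^0/b_t-X_t)\ge\chi(\omega_t-\delta\omega). \tag{15}
$$
The last bound uses Anderson's inequality conditionally on the variables $\widehat Z_s$, which determine $y_t^0$.

Suppose (15) holds and $t\le\tau$. Then $\bar a(y_t^1)\le3\omega$, and $\bar a(y_t^1)\le3$ if $\omega\le2$. For $t\ge t_0$, we also obtain
$$
\bar a(y_t)/b_t\ge\big(\chi(1-2\delta)-\delta\big)\omega\ge1 .
$$

**The initial phase.** Consider the event that $\sum_{s<t_0}\gamma_s\le8t_0$ and $\eta\lambda\gamma_s\le1/2$ for all $s<t_0$. By Markov's inequality, it fails with probability at most $1/8+12t_0(\eta\lambda)^2\le1/4$. On this event, for $t\le t_0$,
$$
\bar a(y_t^0)\ge\lambda|\langle e_*,y_t^0\rangle|\ge\lambda e^{-16\eta\lambda t_0}\ge K^{20}b_t .
$$
Since $3\omega\le3K$, this again gives $\bar a(y_t)\ge b_t$ whenever (15) holds and $t\le\tau$.

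A union bound now gives $\mathbb P(\tau>T)\ge3/4-4(T+1)e^{-n}\ge1/2$. Hence $\mathbb E\,\bar a(x_T)\ge\mathbb E\,\bar a(y_T)\ge b_T/2$. By (11), $\mathbb E\langle e_*,x_{T+1}\rangle^2\ge\eta^2b_T^2/4$, and (13) gives (14). ∎

### A.5 Attainment by the oracle

**Proposition 2.** *Let $0<\theta\le(1-\delta)\lambda$ and $\eta=2(1-8\delta)^2/\mathcal D(\theta)$. Then the oracle has $r\ge-2\log q-K^{-2}$.*

*Proof.* Here $\omega=1-8\delta$ and $\eta\le\pi/S$, so the pair is admissible. Put
$$
\Theta_t=16\sqrt L\|x_t\|_H/\delta,\qquad b_t=q^t\Theta_0.
$$
Let $\tau\ge1$ be the first time that $\bar a(x_t)>(1-2\delta)b_t$. For $t<\tau$, the oracle has $R_t=\bar a(x_t)\le b_t$.

**The stopped process.** Let $\xi_t=\mathbf 1_{t<\tau}(\widehat g_t-Hx_t)/b_t$ and
$$
\widetilde x_t=M^tx_0/b_0-\sum_{s<t}B_{t-1-s}\xi_s.
$$
Then $\widetilde x_t=x_t/b_t$ for $t\le\tau$. Write $\xi_s=c_sZ_sw_s+\zeta_s$ with $c_s=\mathbf 1_{s<\tau}R_s/b_s\le1$. The remainders are martingale differences with $\|\zeta_s\|\le1+Z_s^2+|Z_sZ_s'|$, so Lemma 2(c) applies.

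Put $\widehat w_s=c_sw_s+\sqrt{1-c_s^2}\,w_s'$, with standard Gaussian $w'_s$ independent of the whole run. The pairs $(Z_s,\widehat w_s)$ are independent standard Gaussians. Averaging the corresponding $X_t$ over $w'$ gives $\sum_sB_{t-1-s}c_sZ_sw_s$.

Apply Jensen's inequality to the convex function $(\bar a(\cdot)-\omega_t)_+^n$, and then Lemma 2. With probability at least $1-3e^{-n}$,
$$
\bar a(\widetilde x_t)\le\delta/16+(1+3\delta)\omega\le1-2\delta. \tag{16}
$$

For deterministic matrices $D_s$, we have $\|D_s\xi_s\|\le|Z_s|\|D_sz_s\|+\|D_s\|$. Bernstein's inequality therefore gives, for $u\ge1$,
$$
\mathbb P\Big(\Big\|\sum_sD_s\xi_s\Big\|>Cu\Big(\sum_s\|D_s\|_F^2\Big)^{1/2}\Big)\le2e^{-u}. \tag{17}
$$
In particular,
$$
\big\|\|\widetilde x_t\|_H\big\|_{L^4}\le\|\widetilde x_0\|_H+C\sqrt{d/(S\delta)}. \tag{18}
$$
From (16), (18) and (5),
$$
\|\mathbf 1_{t\le\tau}\Theta_t\|_{L^4}\le K^2b_t,\qquad \mathbb P(\tau=t)\le K^{-12}. \tag{19}
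$$

**Restarting.** Let $\Phi_T$ be the supremum of $q^{-2T}\mathbb E\Theta_T^2/\Theta_0^2$ over nonzero initial states. By (19) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\tau=t}\Theta_t^2]\le K^{-2}b_t^2$. The Markov property at $\tau$ gives
$$
\Phi_T\le K^4+K^{-2}\sum_{s<T}\Phi_s .
$$
Since $\Phi_0=1$, induction yields $\Phi_T\le K^4(1+K^{-2})^T$. As $F(x_T)$ is at most a fixed multiple of $\Theta_T^2$, the claim follows. ∎

### A.6 Tracking with the sparse moving average

**Proposition 3.** *Under (4), Proposition 2 also holds for SAZO.*

*Proof.* The Markov state is now $(x_t,m_t)$. Put
$$
\Theta_t=\frac{16}\delta\big(\rho\|x_t\|_H+\|m_t\|_\infty\big),\qquad b_t=q^t\Theta_0,\qquad
\Lambda=\frac{C_1n\rho}{\sqrt{S\delta}},\qquad W=\Big\lceil\frac{2nN}{\beta\delta}\Big\rceil,
$$
where $C_1$ is a large universal constant chosen before $C_0$. We have $L\le S\le\rho^2\le\alpha^2/\lambda$ and $\alpha\ge\lambda$. With (4), these imply
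$$
N,W\le K^2,\qquad \rho^2\le SK,\qquad \frac{n^2\alpha^2W}{S^2}+n\beta\Lambda^2\le\frac{C\delta^2}{C_0},\qquad \Lambda\eta\lambda W\le\frac{C\delta}{C_0}. \tag{20}
$$

Let $\tau\ge1$ be the first time that one of the following fails:
$$
\bar a(x_t)\le(1-2\delta)b_t,\qquad \max_ia_i(x_t)\le\Lambda b_t,\qquad \max_i|m_{i,t}-a_i(x_t)|\le\delta b_t .
$$
Before $\tau$, the mean score is at most $(1-\delta)b_t$. By (2),
$$
Np_{i,t}\ge m_{i,t}/b_t+\delta\ge a_i(x_t)/b_t.
$$
Thus $R_t\le b_t$ for $t<\tau$, and (16)–(18) hold as before. It remains to prove (19).

For $1\le t\le\tau$, we have $\|m_t\|_\infty\le C\Lambda b_t(1+|Z_{t-1}|)$. Together with (18), (20) and $\delta^{-3}\le K$, this gives the moment bound in (19).

For the probability bound, fix $t\ge1$ and put $t'=\max\{0,t-W\}$. We show that all three conditions hold on $\{t\le\tau\}$, outside events of total probability $CNWe^{-n}\le K^{-12}$. The first condition follows from (16). The second follows from (17), since $\operatorname{tr}(A_i^2\Sigma)\le h\rho^2/\delta$. The third needs two further estimates.

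**Drift of the norms.** Let $t'\le s<t$. The squared coefficients of the variables $\xi$ in $\widetilde x_t-\widetilde x_s$ sum to at most
$$
\sum_{j<t-s}B_j^2+\sum_{j\ge0}(B_{j+t-s}-B_j)^2=2\Sigma(I-M^{t-s})\preceq2h^2W\,I .
$$
By (17) and (20),
$$
\|A_i(\widetilde x_t-\widetilde x_s)\|\le2\rho\|\widetilde x_0\|_H+Cnh\alpha\sqrt W\le\delta/4.
$$
Also $0\le b_s/b_t-1\le\delta/(16\Lambda)$ by (20). Therefore
$$
|a_i(x_s)-a_i(x_t)|\le\delta b_t/3. \tag{21}
$$

**Error of the scores.** Let $s_1<\dots<s_\nu$ be the visits to $i$ in $[t',t)$, and put $\psi_j=a_i(x_{s_j})\big(\sqrt{\pi/2}\,|Z_{s_j}|-1\big)$. Unrolling (2) gives
$$
|m_{i,t}-a_i(x_t)|\le(1-\beta)^\nu|m_{i,t'}-a_i(x_{t'})|+\max_{t'\le s<t}|a_i(x_s)-a_i(x_t)|+\Big|\sum_{j\le\nu}\beta(1-\beta)^{\nu-j}\psi_j\Big| .
$$
Each term is at most $\delta b_t/3$:

1. If $t'=0$, the first term is at most $\delta b_0/16\le\delta b_t/8$. Otherwise it is at most $2\delta b_t(1-\beta)^\nu$. Exploration gives $\mathbb E(1-\beta)^\nu\le(1-\beta\delta/N)^W\le e^{-2n}$, so $(1-\beta)^\nu\le e^{-n}$ except with probability $e^{-n}$.
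2. The second term is bounded by (21).
3. Set $\psi_j=0$ unless the $j$th visit occurs before $\min\{t,\tau\}$. Indexed by visits, these are martingale differences, conditionally sub-Gaussian with parameter $C\Lambda b_t$. For each fixed value of $\nu\le W$, the third term is at most $C\sqrt{n\beta}\,\Lambda b_t\le\delta b_t/3$ except with probability $2e^{-n}$. Take a union bound over these values.

This proves (19), and the restart argument applies unchanged. ∎

### A.7 Closing the bounds

**Attainment.** By Propositions 2 and 3, the oracle, and SAZO under (4), achieve
$$
r\ge(1-8\delta)^2\frac{4\theta}{\mathcal D(\theta)}-K^{-2}
$$
for every $0<\theta\le(1-\delta)\lambda$. Since $K^{-2}\le\delta\,r[\mathcal D]$, optimizing gives $r\ge(1-C\delta)\,r[\mathcal D]$. At $\theta=\delta\lambda$ the displayed bound is positive, so (6) gives $\eta_{\rm or}\ge(2-C\delta)/\mathcal D(0)$.

**Optimality of the rate.** Suppose a sampler has $r>K^{-2}$, and put $\theta=(1-\delta)(r-K^{-2})/(2\eta)$. Lemma 1(b) and (5) give $0<\theta\le(1-\delta)\lambda$ and $\eta\theta\le\pi/k<\delta$. Hence
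$$
-2\log q\le2\eta\theta/q<r-K^{-2}.
$$
If $\omega\ge1+4\delta$, the pair would be admissible and would contradict Proposition 1. Thus $\eta<2(1+4\delta)^2/\mathcal D(\theta)$, and
$$
r=K^{-2}+\frac{2\eta\theta}{1-\delta}\le(1+C\delta)\,r[\mathcal D].
$$

**Optimality of the step size.** Suppose $r>0$ and $\eta\ge2(1+4\delta)^2/\mathcal D(-\delta\lambda)$, so that $\eta\ge2/S$. Proposition 1 with $\theta=-\delta\lambda$ gives
$$
r\le-2\log(1+2\delta/K)+K^{-2}<0,
$$
a contradiction. By (6), $\eta_{\rm ad}\le(2+C\delta)/\mathcal D(0)$. This completes Theorems 1 and 2.

**The corollary.** The statements under Assumption 1 follow from Table 1 and (3). For the general bound, if $k\ge C_0^4\ell^2$, then Assumption 1 holds with $\delta=1/C_0$ and the ratio is bounded by a constant. Otherwise (12) gives $r_{\rm ad}\le48C_0^4\ell^2\,r_{\rm fix}$. ∎
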